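# The Approximability of Accuracy Improvement in Cooperative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cooperative learning model of Haddadan, Xin and Gao, networked agents average the outputs of their classifiers, and a planner may repair $k$ of the classifiers. The objectives studied so far reward a prediction for moving toward the truth, even if it stays wrong. We ask how well one can maximize the expected number of faulty predictions that are actually corrected.

For independent classifiers that are no worse than chance, the answer depends only on the ratio $\kappa$ between the largest and smallest nonzero weights that an agent uses. A greedy algorithm achieves the factor $(1-o(1))\kappa/2^\kappa$ as $\kappa$ grows, regardless of the size and degrees of the network. Under the Small-Set Expansion Hypothesis this is optimal, including the leading constant. For equal weights the optimal factor is $1-1/e$. The algorithm rests on a sharp inequality between the influence of a coalition on a weighted majority and the influences of its members. We also show that, under the same hypothesis, relaxing any one of our assumptions rules out every constant factor.

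## 1 Introduction

Consider security monitors that are run by different organizations. Each has its own classifier for detecting attacks. Before deciding whether to raise an alarm, it combines its verdict with those of the monitors it trusts. If there is a budget to retrain a few of the classifiers, which ones should be chosen so that as many wrong decisions as possible become right?

Haddadan, Xin and Gao [11] introduced a model for this situation and studied two objectives. Their *aggregate* objective measures the total movement of the predictions toward the true label. Their *egalitarian* objective counts the faulty predictions that move toward it by any positive amount. Neither asks whether a decision changes. A score that rises from $-0.9$ to $-0.8$ is rewarded, although the alarm is still missed. A selection that is optimal for both objectives can be worse by a factor $\Omega(n)$ in the number of decisions it corrects (Example 2.1).

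We study this number directly. The difficulty is that several repairs together may correct a decision that none of them affects alone, and such complementarities can defeat greedy selection. Independent errors limit this effect, because the other members of a group are sometimes right by chance. We determine how large the effect can be, and show that the same quantity governs the approximability of the problem.

### 1.1 Related Work

**Interventions in social learning.** The closest work is [11]. It solves the aggregate problem exactly, and approximates the egalitarian problem within $1-1/e$ using submodularity, as in influence maximization [14]. Itkin [12] obtains the same factor for a submodular objective when placing costly correctors among weak agents. Blum et al. [2] study a non-submodular welfare function for agents who imitate one neighbor.

Saha et al. [19] seed a Friedkin–Johnsen process to maximize, among other scores, the number of users who prefer a target candidate. This is a threshold objective like ours, but with deterministic initial opinions. They show that its submodularity ratio can be zero, and give instance-dependent guarantees. We know of no earlier worst-case guarantee for the number of corrected predictions in the model of [11].

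**Weak submodularity and influences.** Das and Kempe [3] showed that greedy selection achieves $1-e^{-\gamma}$ for a monotone function of submodularity ratio $\gamma$. We use their argument, and our contribution is to find $\gamma$ and a matching hardness result.

For one agent, our objective is the influence of a coalition toward one outcome, in the sense of Ben-Or and Linial [1]. Keller and Klein [13] determined the order of the largest individual influence on a halfspace. We borrow two of their injections, which are related to the reflection principle and to symmetric chain decompositions [9], and combine them with Harper's inequality [10].

### 1.2 Summary of Contributions

1. We prove that, in a weighted majority with weight ratio $\kappa$, the influence of a coalition is at most $O(2^\kappa/\kappa)$ times the sum of its members' influences. For $\kappa\ge200$ the best constant is exactly $(2^\kappa-1)/\kappa$; see Theorem 4.1.
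2. We give a deterministic greedy algorithm and a hardness result, under the Small-Set Expansion Hypothesis, that meet at $(1+o(1))\kappa/2^\kappa$; see Theorems 3.3 and 3.4.
3. For equal weights we show that the objective is submodular and that $1-1/e$ is optimal unless P = NP; see Theorem 3.5.
4. We show that pairwise independence, error rates above $1/2$, and partial repairs each make the problem hard to approximate within any constant, under the same hypothesis as in item 2; see Theorem 3.6.

## 2 Models and Problem Definition

We follow [11]. A random object $a$ has a label $y(a)\in\{-1,+1\}$, and each agent $j\in V=\{1,\dots,n\}$ has a classifier $\hat y_j$ with values in $\{-1,+1\}$. Write
$$X_j=\mathbf 1\big(\hat y_j(a)\ne y(a)\big),\qquad p_j=\mathbb E X_j .$$
We call $p_j$ the *error rate* of $j$. After communication, agent $i$ expresses the prediction $z^*(i,a)=\sum_j\bar W_{ij}\hat y_j(a)$, where the *influence matrix* $\bar W$ is non-negative. This covers finitely many rounds of averaging, as well as the limits of the DeGroot [4] and Friedkin–Johnsen (FJ) [7] processes. The prediction is *faulty* if $y(a)z^*(i,a)<0$.

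### 2.1 Statement of the Problem

Fix $\varphi\in(0,1]$. Selecting $S\subseteq V$ replaces $\hat y_j$ by $(1-\varphi)\hat y_j+\varphi y$ for every $j\in S$. Agent $i$ is then faulty exactly when
$$\sum_j\big(1-\varphi\,\mathbf 1(j\in S)\big)\bar W_{ij}X_j>\frac12\sum_j\bar W_{ij}.\tag{1}$$
Let $F_i(S)$ be the probability of (1), and let $F(S)=\sum_iF_i(S)$. The *accuracy gain* is
$$\mathcal G(S)=\sum_i\mathcal G_i(S),\qquad \mathcal G_i(S)=F_i(\emptyset)-F_i(S).$$
Each $\mathcal G_i$ is monotone, and $\mathcal G(S)$ is the expected number of predictions that stop being faulty.

**Problem 1 (Accuracy improvement).** Given $1\le k\le n$, find a set attaining $\mathrm{OPT}=\max_{|S|=k}\mathcal G(S)$.

An algorithm approximates Problem 1 *within a factor $c$* if its output satisfies $\mathcal G(S)\ge c\cdot\mathrm{OPT}$.

**Example 2.1.** Let $k=\varphi=1$, and let the errors be independent with rate $1/2$. Two hubs $u,u'$ listen only to themselves. For some $r\ge2$, there are $3r$ agents with weight $2/3$ on themselves and $1/3$ on $u$, and $r$ agents with weight $1/3$ on themselves and $2/3$ on $u'$.

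| Selected agent | Aggregate gain | Egalitarian gain | Accuracy gain |
|---|---|---|---|
| $u$ | $1+r$ | $1/2+3r/4$ | $1/2$ |
| $u'$ | $1+2r/3$ | $1/2+r/2$ | $1/2+r/2$ |

Both objectives of [11] select $u$, whose repair corrects no other agent.

## 3 Summary of Results

**Assumption 3.1.** The errors $X_j$ are mutually independent, every $p_j$ is at most $1/2$, and $\varphi=1$.

The input consists of $k$ and the rational numbers $\bar W_{ij}$ and $p_j$. Throughout, $\kappa$ is a positive integer.

**Definition 3.2 (Spread).** The *$\kappa$-strong ties* of agent $i$ are
$$\mathcal N_\kappa(i)=\Big\{j:\ \bar W_{ij}>0\ \text{ and }\ \kappa\bar W_{ij}\ge\max_l\bar W_{il}\Big\}.$$
The matrix has *spread at most $\kappa$* if all its nonzero entries are $\kappa$-strong ties. The best gain obtainable through strong ties is
$$\mathrm{OPT}_\kappa=\max_{|O|=k}\sum_i\mathcal G_i\big(O\cap\mathcal N_\kappa(i)\big).$$
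It equals $\mathrm{OPT}$ when the spread is at most $\kappa$.

For example, take a connected unweighted graph with degrees $d_j$ and Laplacian $L$. One round of averaging over closed neighborhoods has spread $1$. Its DeGroot limit has spread at most $\lceil(d_{\max}+1)/(d_{\min}+1)\rceil$.

The FJ matrix $(I+L)^{-1}$ can have a large spread. However, it satisfies $(1+d_j)\bar W_{ij}=\sum_{l\sim j}\bar W_{il}$ for $j\ne i$. Hence an agent and all its neighbors are among its $(d_{\max}+1)$-strong ties.

### 3.1 Optimizing the accuracy gain

Define
$$\gamma_\kappa=\frac{\kappa}{2^\kappa-1},\qquad 
\alpha_\kappa=\begin{cases}\gamma_\kappa&\text{if }\kappa\ge200,\\ \kappa\,2^{-\kappa-5}&\text{if }\kappa<200.\end{cases}$$

**Theorem 3.3.** Under Assumption 3.1, for every $\varepsilon\in(0,1)$, a deterministic greedy algorithm finds a set $S$ of size $k$ such that
$$\mathcal G(S)\ge(1-e^{-\alpha_\kappa})\,\mathrm{OPT}_\kappa-\varepsilon\,\mathrm{OPT}\qquad\text{for every }\kappa .$$
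Its running time is polynomial in the input size and $1/\varepsilon$. In particular, on matrices of spread at most $\kappa$ it approximates Problem 1 within $1-e^{-\alpha_\kappa}-\varepsilon$.

The matching lower bound assumes the Small-Set Expansion Hypothesis (SSEH) [17, 18], which we state in Appendix A.3.

**Theorem 3.4.** Assume SSEH. For every $\kappa$ and $\varepsilon>0$, it is NP-hard to approximate Problem 1 within $\gamma_\kappa+\varepsilon$ under Assumption 3.1 with spread at most $\kappa$. This holds even for the FJ model on directed acyclic graphs.

Since $1-e^{-\gamma}\ge\gamma-\gamma^2/2$, for $\kappa\ge200$ the two theorems place the approximation threshold in
$$\big[\gamma_\kappa-\tfrac12\gamma_\kappa^2,\ \gamma_\kappa\big].$$
For equal weights we determine the threshold exactly, without SSEH.

**Theorem 3.5.** Under Assumption 3.1 with spread $1$, the function $\mathcal G$ is submodular, and the greedy algorithm achieves $1-1/e-\varepsilon$. Achieving $1-1/e+\varepsilon$ is NP-hard for every $\varepsilon>0$.

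### 3.2 Relaxing the assumptions

Theorem 3.4 shows that no constant factor is possible for unbounded spread. Each part of Assumption 3.1 is needed as well.

**Theorem 3.6.** Assume SSEH. In each of the following cases, with the rest of Assumption 3.1 in force, it is NP-hard to approximate Problem 1 within any positive constant.

1. The errors are only pairwise independent, their joint distribution is given explicitly, and the spread is $1$.
2. The error rates lie in $\{0,p\}$ for a fixed rational $p\in(1/2,1)$, and the spread is $1$.
3. The repair strength is a fixed rational $\varphi\in(0,1)$, and the spread is at most $3$.

Case 3 depends on the form of the partial repair. A randomized repair with the same expected output behaves well.

**Remark 3.7.** Suppose that a selected classifier $j$ outputs the true label with probability $\varphi_j>0$, independently of everything else, and otherwise outputs $\hat y_j$. Then Theorem 3.3 still holds, with a running time that is also polynomial in $1/\min_j\varphi_j$. This allows agent-dependent improvements, an extension proposed in [11].

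## 4 Algorithms

We first present the inequality behind the algorithm, and then analyze the greedy choice. The hardness proofs are in Appendix A.3.

### 4.1 The coalition inequality

**Theorem 4.1.** Let $(X_j)_{j\in J}$ be finitely many independent Bernoulli variables with means at most $1/2$. Let $w_j\in[0,\kappa]$ and $\theta\ge\frac12\sum_{j\in J}w_j$. For $A\subseteq J$ put
$$f(A)=\mathbb P\Big(\sum_{j\in J\setminus A}w_jX_j\le\theta<\sum_{j\in J}w_jX_j\Big).$$
If $S\subseteq J$ and $w_j\ge1$ for all $j\in S$, then
$$\sum_{j\in S}f(\{j\})\ge\alpha_\kappa\,f(S).$$
For no $\kappa$ can $\alpha_\kappa$ be replaced by a number larger than $\gamma_\kappa$.

The extremal example is a stubborn agent. It gives weight $\kappa$ to itself and weight $1$ to each of $\kappa$ advisers. All error rates are $1/2$, and $\theta=\kappa$. The agent is faulty exactly when its own classifier and at least one adviser are wrong. Repairing $r$ advisers therefore gains
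$$\tfrac12(1-2^{-\kappa})-\tfrac12(1-2^{r-\kappa})=2^{-\kappa-1}(2^r-1).\tag{2}$$
Comparing $r=1$ with $r=\kappa$ proves the last sentence of the theorem.

The inequality is proven in Appendix A.1. After a reduction to fair coins, Harper's inequality gives it with the constant $|S|/(2^{|S|}-1)$. The work lies in replacing $|S|$ by $\kappa$.

The troublesome outcomes are those in which the agents outside $S$ are so close to the threshold that almost all of $S$ must be right. We map these outcomes, with bounded congestion, to outcomes in which single members of $S$ are often pivotal. Such a map exists because no weight exceeds $\kappa$, so changing one error at a time cannot jump over the whole range of a large coalition.

### 4.2 The greedy algorithm

The following lemma is proven in Appendix A.2.

**Lemma 4.2.** Under Assumption 3.1:

(a) $\mathrm{OPT}\ge F(\emptyset)/n$.

(b) Given $S$ and $\eta\in(0,1)$, one can deterministically compute $\hat F(S)\in[F(S),(1+\eta)F(S)]$ in time polynomial in the input size and $1/\eta$.

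**Algorithm 1.** Set $\eta=\varepsilon/(nk)$ and $S=\emptyset$. Repeat $k$ times: add to $S$ an agent $u\notin S$ that minimizes $\hat F(S\cup\{u\})$.

**Proof of Theorem 3.3.** Fix $\kappa$ and a set $O$ attaining $\mathrm{OPT}_\kappa$. Let $S$ be the current set, and put $O_i=(O\cap\mathcal N_\kappa(i))\setminus S$.

Repairing $S$ sets its error rates to zero, which preserves Assumption 3.1. Scale each nonzero row of $\bar W$ to have largest entry $\kappa$. This does not change (1), and it gives every member of $O_i$ weight at least $1$ in row $i$. By monotonicity and Theorem 4.1,
$$\mathcal G_i(O\cap\mathcal N_\kappa(i))-\mathcal G_i(S)\le\mathcal G_i(S\cup O_i)-\mathcal G_i(S)\le\frac1{\alpha_\kappa}\sum_{j\in O}\big(\mathcal G_i(S\cup\{j\})-\mathcal G_i(S)\big).$$
Summing over $i$ shows that the best marginal gain is at least $\frac{\alpha_\kappa}{k}(\mathrm{OPT}_\kappa-\mathcal G(S))$. By Lemma 4.2, the agent chosen by the algorithm falls short of the best one by at most $\eta F(\emptyset)\le\varepsilon\,\mathrm{OPT}/k$.

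Let $\Delta_t$ be the value of $\mathrm{OPT}_\kappa-\mathcal G(S)$ after $t$ steps. Then
$$\Delta_{t+1}\le(1-\alpha_\kappa/k)\Delta_t+\varepsilon\,\mathrm{OPT}/k,$$
and hence $\Delta_k\le e^{-\alpha_\kappa}\mathrm{OPT}_\kappa+\varepsilon\,\mathrm{OPT}$. ∎

**Proof of Remark 3.7.** Selecting $j$ now multiplies $p_j$ by $1-\varphi_j$, so the errors remain independent with rates at most $1/2$. In the proof above, condition on the set of members of $O_i$ whose repair succeeds, apply Theorem 4.1 to that set, and average. This gives the same bound on the marginal gains.

The gain of $\{j\}$ is multiplied by $\varphi_j$. The proof of Lemma 4.2(a) therefore gives $\mathrm{OPT}\ge\min_j\varphi_j\cdot F(\emptyset)/n$, and it suffices to multiply $\eta$ by $\min_j\varphi_j$. ∎

### 4.3 Equal weights

**Reduction to fair coins.** Write $X_j=\chi_jx_j$, where $\chi_j$ is Bernoulli with mean $2p_j$, the bit $x_j$ is uniform, and all these variables are independent. Call $j$ *active* if $\chi_j=1$. Conditioned on the active set, active agents err independently with probability $1/2$, and the others never err.

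**Proof of Theorem 3.5, algorithmic part.** Condition on the active set. Suppose that row $i$ has $d$ equal nonzero entries, and let $t=\lfloor d/2\rfloor$. If $r$ of the corresponding agents are active and unselected, then $i$ is faulty with probability $\phi(r)=\mathbb P(\mathrm{Bin}(r,1/2)>t)$. We have
$$\phi(r+1)-\phi(r)=\binom rt2^{-r-1}.$$
This is nondecreasing for $0\le r\le2t$, and $2t\ge d-1$. Thus $\phi$ is convex on $\{0,\dots,d\}$.

The conditional gain of $i$ is therefore a concave function of the number of selected agents in a fixed set, so it is submodular. Averaging over the active set and summing over $i$ preserve submodularity. The proof of Theorem 3.3 now applies with $1$ in place of $\alpha_1$. ∎

## Conclusion

For independent classifiers that are no worse than chance, the difficulty of improving accuracy is set by how unevenly agents weigh their sources. Greedy selection is optimal for equal weights, and under SSEH it is asymptotically optimal as the spread grows.

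**Limitations and Future Directions.**

1. For $2\le\kappa<200$, our algorithmic and hardness factors agree only up to an absolute constant. We have not tried to optimize the number $200$.
2. Theorems 3.4 and 3.6 are conditional on SSEH.
3. Our hard instances are directed. For undirected FJ matrices of large spread we compete only with the gain through strong ties, and a stronger guarantee may be possible.

## A Additional material: proofs

### A.1 Missing proofs from Section 4.1: the coalition inequality

Condition on the active set of Section 4.3, and delete the inactive indices from $J$ and $S$. The hypotheses of Theorem 4.1 are preserved, and both sides of the inequality are averages of their conditional versions. We may therefore assume that the variables are independent uniform bits $x_j$.

For $A\subseteq J$ and $u\in\mathbb R$, write
$$w(A)=\sum_{j\in A}w_j,\qquad Y_A=\sum_{j\in A}w_jx_j,\qquad Z_A=Y_A-\frac{w(A)}2,$$
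$$q_A(u)=\mathbb P(Y_A\le u),\qquad I_A(u)=\sum_{j\in A}\mathbb P\big(Y_{A\setminus\{j\}}\le u<Y_A\big).$$
Let $s=|S|\ge1$ and $\sigma=\sum_{j\in S}f(\{j\})$. Define the *slack* $\xi=\theta-Y_{J\setminus S}$. Conditioning on the coordinates outside $S$, or outside a set $B\subseteq S$, gives
$$f(S)=\mathbb E\big[\mathbf 1(\xi\ge0)(1-q_S(\xi))\big],\qquad\sum_{j\in B}f(\{j\})=\mathbb E\,I_B(\xi-Y_{S\setminus B}).\tag{3}$$
In particular $\sigma=\mathbb E\,I_S(\xi)$. The hypothesis $\theta\ge w(J)/2$ says that
$$Z_{J\setminus S}\ge w(S)/2-\xi.\tag{4}$$

#### A.1.1 Isoperimetry and two injections

Let $H(q)=q\log_2(1/q)$, with $H(0)=0$. Harper's edge-isoperimetric inequality [10] (see also [5]) states that at least $|D|\log_2(2^r/|D|)$ edges of the cube $\{0,1\}^r$ leave any nonempty subset $D$.

The number of edges between $\{Y_A\le u\}$ and its complement in $\{0,1\}^A$ is $2^{|A|}I_A(u)$. Therefore
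$$I_A(u)\ge\max\{H(q_A(u)),\,H(1-q_A(u))\}.\tag{5}$$
We use two consequences. For $r>0$ and $0<\delta\le1/4$,
$$q_A(u)\ge2^{-r}\ \Longrightarrow\ 1-q_A(u)\le\frac{2^r-1}{r}\,I_A(u),\tag{6}$$
$$\delta\le q_A(u)\le1-\delta\ \Longrightarrow\ I_A(u)\ge H(\delta).\tag{7}$$
For (6), note that $q=2^{-z}$ gives $(1-q)/H(q)=(2^z-1)/z$, which increases with $z$. For (7), use the concavity of $H$ on $[\delta,1/2]$ and the bound $H(\delta)\le H(1/4)=H(1/2)$.

Since $q_S(u)\ge2^{-s}$ for $u\ge0$, equations (3) and (6) give
$$f(S)\le\frac{2^s-1}{s}\,\sigma.\tag{8}$$

The next two maps are the prefix flip and the single coordinate flip of Keller and Klein [13, Section 3.1].

**Lemma A.1.** Let $A\subseteq J$. There are injections into $\{0,1\}^J$, changing only coordinates in $A$, with the following properties.

(a) Suppose that $h>0$ and that all weights in $A$ are at most $\omega$. The first injection is defined on $\{Z_A\ge h/2\}$, and it lowers $Y_A$ by an amount in $[h,h+\omega)$.

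(b) The second is defined on $\{Z_A>0\}$, and it changes a single coordinate from $1$ to $0$.

*Proof.* Number $A$ as $1,\dots,r$ in order of nonincreasing weight.

(a) Complement the bits of the shortest prefix $Q$ with $Z_Q\ge h/2$. By minimality, $Z_Q<(h+\omega)/2$, and $Y_A$ drops by $2Z_Q$. In the image, $Q$ is the shortest prefix with $Z_Q\le-h/2$, so the map is injective.

(b) Let $P_t=\sum_{j\le t}(2x_j-1)$ for $0\le t\le r$. With $w_{r+1}$ read as $0$, we have $2Z_A=\sum_{t=1}^r(w_t-w_{t+1})P_t$. Hence $\max_tP_t>0$. Let $t$ be the first index attaining this maximum. Then $x_t=1$, and we change it to $0$. In the image, the last index at which the partial sums attain their maximum is $t-1$. So $t$ can be recovered. ∎

#### A.1.2 Large coalitions

**Lemma A.2.** Let $t\in\{1,2\}$, $N=\kappa+1+2t$ and $\delta=\binom{\kappa+t}{t}2^{-N}$. If $s\ge N$, then
$$f(S)\le\Big(\frac73+\frac{2N}{H(\delta)}\Big)\sigma .$$

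*Proof.* Let $m$ be the least $u$ with $q_S(u)\ge1/8$. Then $0\le m\le w(S)/2$ and $\mathbb P(Y_S<m)<1/8$. Put $\rho=\mathbb P(0\le\xi<m)$. By (3), and (6) with $r=3$,
$$f(S)\le\tfrac73\sigma+\rho .$$
It remains to prove that $\rho\le2N\sigma/H(\delta)$. We may assume that $m>0$.

*Step 1: the slack visits every central window.* Let $1\le\omega\le\min\{\kappa,w(S)\}$ and $m\le c\le w(S)-m$. We claim that
$$\mathbb P(\xi\in K_c)\ge\frac{\rho\,\omega}{w(S)},\qquad\text{where }K_c=\Big[c-\frac{\kappa+\omega}2,\ c+\frac{\kappa+\omega}2\Big).\tag{9}$$
Cut $[0,m)$ into $\lceil m/\omega\rceil\le w(S)/\omega$ pieces of the form $[\ell,\ell+\omega)\cap[0,m)$, with $0\le\ell<m$. It suffices to show that $\xi$ is at least as likely to lie in $K_c$ as in any one piece.

Put $h=c-(\kappa+\omega)/2-\ell$. Then $K_c=[\ell+h,\ \ell+h+\kappa+\omega)$ and $h>-\kappa$. If $h\le0$, the piece is contained in $K_c$. If $h>0$, then whenever $\xi$ lies in the piece, (4) gives
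$$2Z_{J\setminus S}\ge w(S)-2\xi>w(S)-m-\ell-\omega\ge c-\ell-\omega\ge h.$$
Lemma A.1(a), applied to $J\setminus S$ with weight bound $\kappa$, injectively raises $\xi$ by an amount in $[h,h+\kappa)$. The new slack lies in $K_c$. This proves (9).

*Step 2: a block of $N$ members is often pivotal.* Fix $B\subseteq S$ with $|B|=N$, and let $\omega=\omega_B$ be its largest weight. The random center $c=Y_{S\setminus B}+w(B)/2$ is independent of $\xi$ and symmetric about $w(S)/2$. Since $\mathbb P(Y_B\le w(B)/2)\ge1/2$, we have
$$\mathbb P(c<m)\le2\,\mathbb P(Y_S<m)<1/4.$$
Thus $c\in[m,w(S)-m]$ with probability at least $1/2$. By (9), the event $\xi\in K_c$ has probability at least $\rho\,\omega_B/(2w(S))$.

On this event, $u=\xi-Y_{S\setminus B}$ lies in $[b,\,w(B)-b)$, where $b=(w(B)-\kappa-\omega_B)/2$.

Let $A$ be any $t$-subset of the $\kappa+t$ lightest members of $B$. The rest of $B$ consists of:

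- the other $\kappa$ light members, each of weight at least $1$;
- the next $t$ members, of total weight at least $w(A)$;
- the heaviest member.

Hence $w(B)\ge2w(A)+\kappa+\omega_B$. It follows that $w(A)\le b\le u$ and $w(B\setminus A)\ge w(B)-b>u$.

Counting these sets and their complements gives $\delta\le q_B(u)\le1-\delta$. Also $\delta\le2^{-t-1}\le1/4$. By (3) and (7),
$$\sum_{j\in B}f(\{j\})\ge H(\delta)\,\frac{\rho\,\omega_B}{2w(S)}.$$

*Step 3: averaging.* Choose $B$ uniformly among the $N$-subsets of $S$. The left side has mean $N\sigma/s$, and $\mathbb E\,\omega_B\ge w(S)/s$. Therefore $N\sigma\ge H(\delta)\rho/2$, as required. ∎

#### A.1.3 Coalitions of size slightly above $\kappa$

**Lemma A.3.** If $\kappa\ge200$ and $\kappa+1\le s\le\kappa+4$, then $f(S)\le C\sigma$, where $C=(2^\kappa-1)/\kappa$.

*Proof.* Define $D(u)=C\,I_S(u)-(1-q_S(u))$ for $u\ge0$, and $D(u)=0$ for $u<0$. By (3), we must show that $\mathbb E D(\xi)\ge0$.

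This time let $m$ be the least $u$ with $q_S(u)\ge2^{-\kappa}$. By (6), $D$ is non-negative outside $[0,m)$. Also $D\ge-1$ everywhere.

Let $\omega$ be the fourth largest weight in $S$. Then
$$w(S)\ge4\omega,\qquad w(S)\ge2\omega+s-2.\tag{10}$$
The empty set and $s-3$ singletons have weight at most $\omega$. So $q_S(\omega)\ge\delta:=(s-2)2^{-s}\ge2^{-\kappa}$, and therefore $m\le\omega$. Consider the disjoint bottom, middle and top intervals
$$\mathcal B=[0,m),\qquad\mathcal M=[\omega,\,w(S)-\omega),\qquad\mathcal T=[w(S)-\omega,\,w(S)).$$
By taking complements, $\delta\le q_S\le1-\delta$ on $\mathcal M$. There (7) gives $I_S\ge H(\delta)\ge0.9\,s\delta$, and so
$$C\,I_S\ge0.9\,(1-2^{-\kappa})\,\frac{s-2}{16}\ge3 .$$
Hence $D\ge2$ on $\mathcal M$.

*Moving the slack out of $\mathcal B$.* Split $J\setminus S$ into the set $J_1$ of indices with weight at least $\omega$ and the remaining set $J_2$. If $\xi\in\mathcal B$, then (4) and (10) give $Z_{J_1}+Z_{J_2}>\omega$. There are two possibilities.

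- If $Z_{J_1}>0$, apply Lemma A.1(b) to $J_1$. This raises $\xi$ by an amount in $[\omega,\kappa]$.
- Otherwise $Z_{J_2}>\omega$. Apply Lemma A.1(a) to $J_2$ with $h=\omega$. This moves $\xi$ into $[\omega,3\omega)\subseteq\mathcal M$.

Each map is injective, so
$$\mathbb P(\xi\in\mathcal B)\le\mathbb P(\omega\le\xi<m+\kappa)+\mathbb P(\xi\in\mathcal M).\tag{11}$$

*Case 1: $s\ge\kappa+2$.* By (10), $m+\kappa\le\omega+s-2\le w(S)-\omega$. So (11) gives $\mathbb P(\xi\in\mathcal B)\le2\,\mathbb P(\xi\in\mathcal M)$, and
$$\mathbb ED(\xi)\ge-\mathbb P(\xi\in\mathcal B)+2\,\mathbb P(\xi\in\mathcal M)\ge0 .$$

*Case 2: $s=\kappa+1$.* Now $m$ is the smallest weight in $S$, so $m+\kappa\le w(S)$. By (11),
$$\mathbb P(\xi\in\mathcal B)\le2\,\mathbb P(\xi\in\mathcal M)+\mathbb P(\xi\in\mathcal T).$$
On $\mathcal B$ we have $q_S=2^{-s}$ and $I_S=s2^{-s}$. Thus $D=-\beta$ there, where $\beta=1-2^{-s}-Cs2^{-s}$. Since
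$$Cs2^{-s}=(1-2^{-\kappa})\frac{\kappa+1}{2\kappa}\in[0.5,\,0.6],$$
we have $0\le\beta\le Cs2^{-s}-2^{-s}\le1$.

On $\mathcal T$, the number $\bar q=1-q_S$ lies in $[2^{-s},1/2]$, and (5) gives $D\ge CH(\bar q)-\bar q$. This bound is concave in $\bar q$. Its values at the two endpoints are $Cs2^{-s}-2^{-s}$ and $(C-1)/2$, and both are at least $\beta$. So $D\ge\beta$ on $\mathcal T$, and
$$\mathbb ED(\xi)\ge-\beta\,\mathbb P(\xi\in\mathcal B)+2\,\mathbb P(\xi\in\mathcal M)+\beta\,\mathbb P(\xi\in\mathcal T)\ge0 .\qquad∎$$

#### A.1.4 Proof of Theorem 4.1

*The bound for every $\kappa$.* We show that $f(S)\le2^{\kappa+5}\sigma/\kappa$. For $s\le\kappa+2$, this follows from (8).

For $s\ge\kappa+3$, use Lemma A.2 with $t=1$. Here $N=\kappa+3$ and $\delta=(N-2)2^{-N}$, so $\log_2(1/\delta)\ge N/2$. Hence
$$\frac73+\frac{2N}{H(\delta)}\le\frac73+\frac{2^{\kappa+5}}{\kappa+1}\le\frac{2^{\kappa+5}}{\kappa}.$$

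*The sharp bound for $\kappa\ge200$.* Equation (8) covers $s\le\kappa$, and Lemma A.3 covers $\kappa+1\le s\le\kappa+4$.

For $s\ge\kappa+5$, use Lemma A.2 with $t=2$. Here $N=\kappa+5$ and $\delta\ge\kappa^22^{-\kappa-6}$. Also $\log_2(1/\delta)\ge N-2\log_2N\ge0.9N$. Hence
$$\frac73+\frac{2N}{H(\delta)}\le\frac73+\frac{143\cdot2^\kappa}{\kappa^2}\le\frac73+0.72\cdot\frac{2^\kappa}{\kappa}\le\frac{2^\kappa-1}{\kappa}.\qquad∎$$

### A.2 Missing proofs from Section 4.2: estimating the greedy choice

**Proof of Lemma 4.2.** (a) Fix an agent $i$, condition on the active set, and use the notation of Appendix A.1. By symmetry, the fault probability $\bar q=1-q_J(\theta)$ is at most $1/2$. So (5) gives
$$\sum_{j\in J}f(\{j\})=I_J(\theta)\ge H(\bar q)\ge\bar q.$$
Averaging over the active set and summing over $i$ gives $\sum_j\mathcal G(\{j\})\ge F(\emptyset)$. Some singleton therefore gains at least $F(\emptyset)/n$, and (a) follows by monotonicity.

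(b) This is standard approximate counting [8, 15], and we include the argument for completeness. Fix $i$, and set $p_j=0$ for $j\in S$. The tail functions $\tau_j(u)=\mathbb P(\sum_{l\le j}\bar W_{il}X_l>u)$ satisfy
$$\tau_0(u)=\mathbf 1(u<0),\qquad\tau_j(u)=(1-p_j)\tau_{j-1}(u)+p_j\tau_{j-1}(u-\bar W_{ij}).$$
Run this recursion, rounding each positive value up to an integer power of $1+\eta/(2n)$ after every step. The total multiplicative error is at most $(1+\eta/(2n))^n\le1+\eta$.

Each rounded function is nonincreasing, and its positive values lie between $\prod_{j:p_j>0}p_j$ and $2$. It therefore has polynomially many breakpoints, each a subset sum of row $i$. Evaluate the last function at $\frac12\sum_j\bar W_{ij}$, and sum over $i$. ∎

### A.3 Hardness results

Rows of $\bar W$ are given up to normalization, which does not affect (1).

#### A.3.1 Equal weights

**Proof of Theorem 3.5, hardness part.** Maximum $k$-coverage is NP-hard to approximate within $1-1/e+\varepsilon$ [6]. We may assume that every element lies in some set. Add copies of singleton sets until each element lies in exactly $r\ge2$ sets. An added singleton can always be replaced by an original set containing it, so this does not change the problem.

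Create an agent of error rate $1/2$ for each set, an error-free agent for each element, and $r-1$ error-free auxiliary agents. An element's agent listens equally to its $r$ sets and to the auxiliary agents. Every other agent listens only to one auxiliary agent.

Only element agents can be faulty. One is faulty exactly when all $r$ of its sets are unselected and wrong. So $\mathcal G(S)$ is $2^{-r}$ times the number of elements covered by the selected sets. ∎

#### A.3.2 A reduction from small-set expansion

Represent a weighted regular graph on a vertex set $U$ by a symmetric stochastic matrix $P$. Write $P_u(A)=\sum_{v\in A}P_{uv}$ and $e(A)=\sum_{u\in A}P_u(A)$.

**Small-Set Expansion Hypothesis [17, 18].** For every $\eta>0$ there is $\delta>0$ such that, with $k_0=\delta|U|$, it is NP-hard to distinguish the following cases.

- YES: some $A\subseteq U$ of size $k_0$ has $e(A)\ge(1-\eta)k_0$.
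- NO: every $A\subseteq U$ of size $k_0$ has $e(A)\le\eta k_0$.

Our instances have two kinds of agents. A *source* listens only to itself. A *listener* listens to itself and to $d$ sources, and no other agent listens to it. A *gadget* specifies the constant $d$, a listener's weights, and the distribution of the errors.

We say that a gadget has *profile* $g$ if an unselected listener with $r$ selected sources gains $\lambda g(r)$. Here $g$ is a fixed nondecreasing function with $g(0)=0<g(d)$. The scale $\lambda$ is at least inverse polynomial in the number of sources.

**Lemma A.4.** Assume SSEH. For a gadget with profile $g$ and any $\varepsilon>0$, it is NP-hard to approximate Problem 1 within $d\,g(1)/g(d)+\varepsilon$ on instances built from that gadget.

*Proof.* Let $\nu=|U|$. We may assume that $\nu$ is large, so that $k_0\ge2$. The sources are $U\times\{1,\dots,d\}$, and the budget is $k=dk_0$.

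For $\mathbf v\in U^d$ put
$$\mu(\mathbf v)=\sum_{u\in U}\prod_{l=1}^dP_{uv_l}.$$
Create $\lceil M\mu(\mathbf v)\rceil$ listeners with sources $(v_1,1),\dots,(v_d,d)$, where $M=\lceil\nu^{d+1}/\lambda\rceil$. The instance has polynomial size.

Let $r_S(\mathbf v)$ be the number of these $d$ sources that lie in $S$, and define
$$\mathrm{val}(S)=\sum_{\mathbf v}\mu(\mathbf v)\,g(r_S(\mathbf v)).$$
Each agent gains between $0$ and $1$. Accounting for the rounding and for the $k$ selected agents gives $|\mathcal G(S)-M\lambda\,\mathrm{val}(S)|\le\nu^d+k$. Thus $\mathcal G(S)/(M\lambda)=\mathrm{val}(S)+o(1)$, and it suffices to prove a gap for the efficiently computable function $\mathrm{val}$.

*YES case.* Take $S=A\times\{1,\dots,d\}$. Using $z^d\ge1-d(1-z)$ for $z\in[0,1]$,
$$\mathrm{val}(S)\ge g(d)\sum_{u\in A}P_u(A)^d\ge g(d)(1-d\eta)k_0.$$

*NO case.* We first note that, for $L\ge1$, every set $A'$ of size at most $Lk_0$ satisfies
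$$e(A')\le2L^2\eta k_0.\tag{12}$$
If $|A'|\le k_0$, enlarge it to size $k_0$. Otherwise, a random $k_0$-subset of $A'$ contains any given one or two of its vertices with probability at least $1/(2L^2)$, and (12) follows by taking expectations. This subsampling step is standard; see, for example, [16, Lemma 4.5].

Now let $|S|=k$, and let $A\subseteq U$ be the projection of the sources in $S$. Then $\sum_uP_u(A)=|A|\le dk_0$.

We have $g(r)\le r\,g(1)+\binom r2g(d)$, and the tuples that use any one source have total $\mu$-weight $1$. Hence
$$\mathrm{val}(S)\le dk_0\,g(1)+\binom d2g(d)\sum_uP_u(A)^2 .$$
Put $\zeta=\eta^{1/3}$ and $T=\{u:P_u(A)>\zeta\}$. Then $|A\cup T|\le2dk_0/\zeta$, and (12) gives
$$\sum_uP_u(A)^2\le\zeta\,dk_0+e(A\cup T)\le9d^2\zeta k_0.$$

As $\eta\to0$, the ratio of the NO bound to the YES bound tends to $d\,g(1)/g(d)$. ∎

#### A.3.3 The gadgets

**Proof of Theorem 3.4.** Take $d=\kappa$, and let each listener be the stubborn agent of Section 4.1. By (2), the profile is $g(r)=2^r-1$, with $\lambda=2^{-\kappa-1}$. So $d\,g(1)/g(d)=\gamma_\kappa$, and Lemma A.4 applies.

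This matrix arises from the FJ model on the directed graph with an edge of weight $1/\kappa$ from each listener to each of its sources. Sources keep their innate predictions. A listener $i$ converges to $\frac12\big(\hat y_i+\frac1\kappa\sum_j\hat y_j\big)$, where the sum is over its sources. ∎

**Proof of Theorem 3.6.** In all three gadgets the listeners' own classifiers are error-free. By Lemma A.4, it suffices to make $d\,g(1)/g(d)$ arbitrarily small.

1. *Pairwise independence.* Take $d=4$ and equal weights. Let $p$ be the reciprocal of the number of sources. With probability $p^2$ all sources are wrong. Each source is the only wrong one with probability $p-p^2$. With the remaining probability none is wrong.

   Each source errs with probability $p$ and each pair with probability $p^2$, so the errors are pairwise independent. A listener is faulty exactly when at least three of its unselected sources are wrong. Thus $(g(0),\dots,g(4))=(0,0,1,1,1)$, with $\lambda=p^2$.

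2. *Error rates above $1/2$.* Take an even $d$, equal weights, and independent sources of error rate $p$. With $\lambda=1$,
$$g(1)=p\,\mathbb P\big(\mathrm{Bin}(d-1,p)=d/2\big),\qquad g(d)=\mathbb P\big(\mathrm{Bin}(d,p)>d/2\big).$$
   By Hoeffding's inequality, $g(1)$ is exponentially small in $d$ and $g(d)\to1$. So $d\,g(1)/g(d)\to0$.

3. *Partial repair.* Take $d=3$ independent sources of weight $1$ and error rate $1/2$. Give the listener weight $\max\{1,3-4\varphi\}$ on itself. The spread is at most $3$, and the right side of (1) is $\max\{2,3-2\varphi\}$.

   A fault requires all three sources to be wrong. With $r$ of them selected, the left side of (1) is then $3-r\varphi$. This exceeds the right side exactly when $r\le1$. Thus $(g(0),\dots,g(3))=(0,0,1,1)$, with $\lambda=1/8$. ∎
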